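# The Minimax Regret of Policy-Regularized Robust Markov Decision Processes without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing toward a reference policy gives logarithmic regret in standard reinforcement learning (RL). A fail state makes robust RL under total variation (TV) amenable to optimism. We show that both conclusions break when the two devices are combined, and we determine what is achievable instead. The cause is that regularized values can be negative: an exploring agent pays a KL cost at states where it gains nothing, and the adversary sends it there. Consider policy-regularized $d$-rectangular linear robust MDPs with a fixed TV penalty, a fixed horizon, and inverse temperature $\eta$ above a constant. We prove that the minimax regret over $K$ episodes is
$$\tilde\Theta\Big(\min\big\{K,\ d\sqrt K,\ d^2e^{\Theta(\eta)}\big\}\Big).$$
No coverage or uniform exploration assumption is made, and the state and action spaces may be continuous. The $d\sqrt K$ rate is attained by an algorithm that acts optimistically unless a certified value falls below a random, heavy-tailed floor. The matching lower bound needs only two actions. For tabular TV balls of radius $\rho$, the corresponding rate is $\sqrt{\rho K}$. In both models, an $\epsilon$-optimal policy can still be found in a number of episodes nearly linear in $\eta/\epsilon$.

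## 1 INTRODUCTION

A policy trained in a simulator must tolerate the difference between simulated and real dynamics. Robust Markov decision processes (RMDPs) express this requirement through an adversary who perturbs the transitions (Iyengar, 2005; Nilim and El Ghaoui, 2005). In the distributionally robust MDP (DRMDP), the perturbation is constrained. In the robust regularized MDP (RRMDP), it is penalized.

Gu et al. (2025) added a KL penalty that keeps the policy near a reference policy. Their formulation covers fine-tuning, stochastic policies and continuous actions. They proposed an optimistic softmax algorithm, DR-RPO, and obtained $\sqrt K$ regret under a uniform exploration assumption. That assumption requires *every* policy to excite *every* feature direction, so it removes the need to explore.

One might expect a better result under fewer assumptions. Without robustness, KL regularization gives regret linear in $\eta$ and polylogarithmic in $K$, with no coverage (Zhao et al., 2025). Without regularization, a fail state lets optimism solve tabular TV-robust problems with no coverage (Lu et al., 2024). This raises the question:

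*What is the optimal regret in a policy-regularized RMDP when the agent has to explore for itself?*

The answer is governed by an effect that neither ingredient has alone. A fail state is useful because it is the worst state for every policy, so the adversary has no reason to move the agent anywhere else. Under policy regularization this is false. An agent that leaves the reference to try a useless action has negative value at that state, which is worse than failure. The adversary can send it there in every episode, however rarely the simulator does. The agent is thus charged for an experiment whenever it is willing to run it, but learns only when it gets the chance to.

**The contributions** of this paper are the following.

- We show that DR-RPO has linear regret on a four-state instance with a fail state (Proposition 3.4).
- We design DR-Floor, which has regret $\tilde O(d\sqrt{H^5K})$ in every policy-regularized linear RRMDP with a fail state. A version that uses only regressions and softmax integrals has regret $\tilde O(\sqrt{d^3H^5K})$ (Theorem 5.1).
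- We prove a matching $\tilde\Omega(d\sqrt K)$ lower bound once $\eta$ is of order $\log K$. Polylogarithmic regret is possible, but its constant must be exponential in $\eta$ (Theorems 5.2 and 5.3, Corollary 5.4).
- We obtain the rate $\sqrt{\rho K}$ for tabular DRMDPs. In both models, the final policy can be learned at rate $\eta/K$, so the slow rate is a cost of exploration alone.

**Notations:** We write $[H]=\{1,\dots,H\}$, $x_+=\max\{x,0\}$, $[V]_\alpha=\min\{V,\alpha\}$, $\mathrm{clip}_B(x)=\min\{x_+,B\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The TV distance is $D(\mu\|\mu')=\sup_E|\mu(E)-\mu'(E)|$, and $\mathrm{kl}$ is the binary KL divergence. For a measure $\mu$, we write $\mu f=\int f\,d\mu$. We set $\iota=\log(3dHK(1+\eta))$. The symbol $O(\cdot)$ hides absolute constants, and a tilde also hides powers of $\iota$.

## 2 RELATED WORK

**Robust MDPs.** Lu et al. (2024) showed that support shift makes online TV-robust learning impossible in general. They restored learnability by assuming that the minimal value vanishes, which generalizes the fail state of Panaganti et al. (2022). Liu and Xu (2024) and Liu et al. (2024) treated online linear DRMDPs with a fail state and feature coverage. Tang et al. (2025) introduced the linear RRMDP in the offline setting. He et al. (2025) control exploration through a visitation ratio, and Ghosh et al. (2025) through a robust Bellman–eluder dimension. Every policy has nonnegative value in these works, so the effect studied here does not occur. The closest work is Gu et al. (2025), whose objective we adopt unchanged.

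**KL-Regularized RL.** Without robustness, Tiapkin et al. (2023) obtained $1/\epsilon$ sample complexity and Zhao et al. (2025) obtained logarithmic regret. Ji et al. (2026) gave nearly matching bounds for multi-armed bandits, and Hong et al. (2026) allowed misspecification. Liu (2026a,b) studied the generative and offline settings. From this literature we take the fact that a softmax policy's loss is quadratic in its estimation error.

**Exploration in Linear MDPs and Safe Exploration.** Our two critics adapt LSVI-UCB (Jin et al., 2020) and ELEANOR (Zanette et al., 2020). Computable error certificates appear in Dann et al. (2019). Conservative exploration (Wu et al., 2016; Garcelon et al., 2020) constrains the cumulative return from the initial state, whereas we must control values at all states. Exploring with probability inversely proportional to the possible loss recalls Abe and Long (1999). The trade-off in our lower bound resembles apple tasting (Helmbold et al., 2000), and its dependence on $d$ comes from a blowing-up argument in the spirit of Marton (1986).

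## 3 PRELIMINARIES

We consider an episodic MDP with standard Borel spaces $\mathcal S,\mathcal A$, horizon $H$, a fixed initial state $s_1$, and known rewards $r_h\in[0,1]$. We keep the two structural assumptions of Gu et al. (2025).

**Assumption 3.1 (Linear structure).** A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$. The rewards are linear in $\phi$. The nominal kernel is $P^0_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu^0_{h,i}$ for unknown probability measures $\mu^0_{h,i}$.

**Assumption 3.2 (Fail state).** Some state $s^\dagger$ has zero reward and is absorbing under $P^0$, for all actions and steps.

Let $z_h(f)=(\mu^0_{h,i}f)_{i\in[d]}$, so that the nominal expectation is $\mathbb P_hf=\phi^\top z_h(f)$.

### 3.1 Policy-Regularized $d$-Rectangular Linear DRMDPs and RRMDPs

For a radius $\rho\in(0,1]$ or a penalty $\sigma>0$, the robust backup is
$$\mathbb B_hV=\sum_i\phi_i\inf_{D(\mu\|\mu^0_{h,i})\le\rho}\mu V\quad\text{(DRMDP)},\qquad \mathbb B_hV=\sum_i\phi_i\inf_{\mu}\big\{\mu V+\sigma D(\mu\|\mu^0_{h,i})\big\}\quad\text{(RRMDP)}.$$
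Fix a known reference policy $\pi^{\rm ref}$ and $\eta>0$. The values of a Markov policy $\pi$ are given by the Bellman equations of Gu et al. (2025): $V^\pi_{H+1}=0$ and
$$Q_h^\pi=r_h+\mathbb B_hV^\pi_{h+1},\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a)-\tfrac1\eta D_{KL}\big[\pi_h(\cdot|s)\,\|\,\pi_h^{\rm ref}(\cdot|s)\big].$$
Let $V^*=\sup_\pi V^\pi$ and $Q^*=\sup_\pi Q^\pi$. In episode $k$, the agent runs a Markov policy $\pi^k$ in the nominal MDP. Its regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big),$$
which is $K$ times the expected average suboptimality.

For a function $Q$ at step $h$, define its *soft value* and *softmax policy* by
$$\mathrm{soft}(Q)(s)=\tfrac1\eta\log\mathbb E_{a\sim\pi_h^{\rm ref}(\cdot|s)}e^{\eta Q(s,a)},\qquad \pi_Q=\pi_h^{\rm ref}\,e^{\eta(Q-\mathrm{soft}(Q))}.$$
The policy $\pi_Q$ maximizes $\mathbb E_\pi Q-D_{KL}[\pi\|\pi^{\rm ref}]/\eta$, and the maximum is $\mathrm{soft}(Q)$.

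Our upper bounds cover two settings:

- **(R)** the RRMDP with arbitrary features;
- **(D)** the DRMDP with one-hot features, which includes all tabular DRMDPs.

Some restriction in (D) is unavoidable. Take $H=2$ and $\rho\in(0,1)$. Let one action lead to $s^\dagger$, and let the other have feature $(e_1+e_2)/2$. Suppose the two factors reach a unit-reward state with probabilities either $(1,0)$ or $(\frac12,\frac12)$, and reach $s^\dagger$ otherwise. The two models generate identical data, but the second action has robust value $(1-\rho)/2$ in one and $(\frac12-\rho)_+$ in the other. Their optimal policies differ, so (1) below forces linear regret in one of them.

### 3.2 The Fail State under Policy Regularization

For $U:\mathcal S\to[0,H]$, define the *fail-state backup* $\mathbb T_hU=\phi^\top\nu_h(U)$, where
$$\nu_{h,i}(U)=\max_{\alpha\in[0,H]}\big\{z_{h,i}([U]_\alpha)-\rho\alpha\big\}\quad\text{(DRMDP)},\qquad \nu_h(U)=z_h([U]_\sigma)\quad\text{(RRMDP)}.$$
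By TV duality (Shi et al., 2023, Lemma 4; Tang et al., 2025, Proposition 4.3), $\mathbb B_hU=\mathbb T_hU$ whenever $\min U=0$.

**Proposition 3.3.** Let $U,U':\mathcal S\to[0,H]$. Let $\kappa=\rho$ for the DRMDP and $\kappa=1$ for the RRMDP.

(a) $0\le\mathbb T_hU\le\mathbb P_hU$ and $\mathbb T_hU-\mathbb T_hU'\le\mathbb P_h(U-U')_+$.

(b) If $V$ is bounded and $V\ge-\tau$ with $\tau\ge0$, then $\mathbb B_hV\ge\mathbb T_hU-\mathbb P_h(U-V)_+-\kappa\tau$.

(c) $Q_h^*=r_h+\mathbb T_hV^*_{h+1}$, $V_h^*=\mathrm{soft}(Q_h^*)\in[0,H-h+1]$ and $V_h^*(s^\dagger)=0$. With $\pi_h^*=\pi_{Q_h^*}$, every policy satisfies, at every state,
$$V_h^*-V_h^\pi=\tfrac1\eta D_{KL}[\pi_h\|\pi_h^*]+\mathbb E_{\pi_h}[Q_h^*-Q_h^\pi].\tag{1}$$

Thus $\mathbb T_h$ is the correct backup for the optimal policy. It need not be correct for the policies that a learner runs, and the term $\kappa\tau$ in (b) cannot be ignored.

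**Proposition 3.4 (Optimism fails).** Fix $\eta>0$, and either $\rho\in(0,\frac12]$ or $\sigma\in(0,1]$. There is an instance of Assumptions 3.1 and 3.2 with four states, two actions, one-hot features, $H=3$ and a uniform reference for which the following holds. Run DR-RPO with ridge parameter $1$ and bonus scale $2\le\beta=o(\sqrt K)$. Its average collected bonus tends to zero. Yet, with probability tending to one, its average suboptimality exceeds a positive constant.

**Remark 3.5.** This contradicts the first bound in the main theorem of Gu et al. (2025), which is stated under these two assumptions alone. Their proof applies $\mathbb B_h=\mathbb T_h$ to $V^{\pi^k}_{h+1}$, whose minimum can be negative. Our instance violates uniform exploration, so it says nothing about their second bound.

## 4 ALGORITHM DESIGN

DR-Floor combines an optimistic critic, a certificate for the critic's error, and a rule for returning to the reference policy. We describe episode $k$ and suppress the index $k$.

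### 4.1 Optimistic Critics

With $\phi_h^j=\phi(s_h^j,a_h^j)$, let
$$\Lambda_h=I+\sum_{j<k}\phi_h^j(\phi_h^j)^\top,\qquad \hat z_h(f)=\Lambda_h^{-1}\sum_{j<k}\phi_h^jf(s_{h+1}^j),\qquad \Gamma_h=\beta\|\phi\|_{\Lambda_h^{-1}},\qquad b_h=\min\{H,\Gamma_h\}.$$
Define $\hat\nu_h$ as $\nu_h$ with $\hat z_h$ in place of $z_h$. A critic returns functions $\bar Q_h\in[0,H-h+1]$. We set $\bar V_h=\mathrm{soft}(\bar Q_h)$, $\bar V_{H+1}=0$ and $\bar\pi_h=\pi_{\bar Q_h}$.

The **local critic** computes, backward in $h$,
$$\bar Q_h=\mathrm{clip}_{H-h+1}\big(r_h+\phi^\top\hat\nu_h(\bar V_{h+1})+\Gamma_h\big).\tag{2}$$

The **global critic** takes $\bar Q_h=r_h+\phi^\top\bar\nu_h$. It chooses $\bar\nu_h\in[0,H-h]^d$, $h\in[H]$, to maximize $\bar V_1(s_1)$ subject to
$$\big|\phi^\top\big(\bar\nu_h-\hat\nu_h(\bar V_{h+1})\big)\big|\le\Gamma_h\quad\text{for all }(h,s,a).\tag{3}$$
The feasible set is compact. If it is empty, the critic takes $\bar\nu_h=0$.

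Let $d'=d^2$ for the local critic in (R), and $d'=d$ in all other cases. We use $\beta=C_\beta H\sqrt{d'\iota}$, where $C_\beta$ is a large absolute constant.

### 4.2 A Certificate at Every State

Let $\xi_h=\beta\sqrt d\,\Lambda_h^{-1/2}\zeta$, with $\zeta$ uniform on the unit sphere. Starting from $G_{H+1}=0$, define
$$g_h=\mathrm{clip}_H\big(\phi^\top\hat z_h(G_{h+1})\big)+33\,\mathbb E_{\xi_h}\min\{H,|\phi^\top\xi_h|\},\qquad G_h(s)=\mathbb E_{a\sim\bar\pi_h(\cdot|s)}\,g_h(s,a).\tag{4}$$
The function $G_h$ estimates the error that $\bar\pi$ accumulates from step $h$ onward.

The second term of $g_h$ is a scalar function of $\Gamma_h$ that is comparable to $b_h$. We write it as an expectation so that, with the global critic, $G_h$ is a mixture of functions with $O(d)$ parameters. This avoids covering the $d^2$ entries of $\Lambda_h$ and gives the optimal dependence on $d$.

### 4.3 Exploration with a Random Floor

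> **Algorithm 1: DR-Floor**
>
> **Require:** a scale $w>0$ and a critic.
>
> For $k=1,\dots,K$:
> 1. Compute $\bar V_h$ and $\bar\pi_h$ with the critic, and $G_h$ by (4).
> 2. Draw $u_k$ uniformly from $(0,1]$ and set $\tau_k=w/u_k$.
> 3. Set $\pi_h^k(\cdot|s)=\bar\pi_h(\cdot|s)$ if $\bar V_h(s)-G_h(s)\ge-\tau_k$, and $\pi_h^k(\cdot|s)=\pi_h^{\rm ref}(\cdot|s)$ otherwise.
> 4. Run $\pi^k$ in the nominal MDP.

The floor keeps the value of $\pi^k$ above $-H\tau_k$ at every state. A fixed small floor could block a very uncertain state forever. The law of $\tau_k$ instead admits a risk of size $x$ with probability $\min\{1,w/x\}$, while its truncated mean is only $\tilde O(w)$. One draw serves the whole episode, so these probabilities do not multiply along a trajectory. Regret is charged to the realized policy, so the adversary may know $\tau_k$.

### 4.4 Pessimistic Policies

We also use the pessimistic counterpart of (2). Starting from $\underline V_{H+1}=0$, let
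$$\underline Q_h=\mathrm{clip}_{H-h+1}\big(r_h+\phi^\top\hat\nu_h(\underline V_{h+1})-\Gamma_h\big),\qquad \underline V_h=\mathrm{soft}(\underline Q_h),\qquad\underline\pi_h=\pi_{\underline Q_h}.\tag{5}$$

*Phased pessimism* runs one policy for $H2^j$ episodes in phase $j=0,1,\dots$, starting with $\pi^{\rm ref}$. It then splits that phase into $H$ equal batches and computes (5) with $d'=d$, using only batch $h$ at step $h$. The next phase runs the resulting $\underline\pi$.

## 5 THEORETICAL RESULTS

Assumptions 3.1 and 3.2 are in force throughout.

**Theorem 5.1 (Regret of DR-Floor).**

(a) In (R) or (D), Algorithm 1 with $w=\sqrt{dd'H^3/K}$ satisfies
$$\mathrm{Reg}(K)=O\big(\iota^3\sqrt{dd'H^5K}\big).$$
In particular, the global critic gives $\tilde O(d\sqrt{H^5K})$.

(b) In (D), Algorithm 1 with the local critic and $w=d\sqrt{H^3/(\rho K)}$ satisfies
$$\mathrm{Reg}(K)=O\Big(\iota^4\big(d\sqrt{\rho H^7K}+\eta d^2H^5\big)+H^2\Big).$$

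**Theorem 5.2 (Lower bound).** There is an absolute constant $c>0$ such that the following holds for all $d\ge5$, $H\ge3$, $K\ge32$ and every algorithm.

(a) If $0<\sigma\le H-2$ and $\eta\sigma\ge200$, then some two-action instance of (R) has
$$\mathrm{Reg}(K)\ge c\,\sigma\min\Big\{K,\ \frac{d\sqrt K}{\log K},\ \frac{d^2e^{\eta\sigma/32}}{\log^2K}\Big\}.$$

(b) If $0<\rho\le\frac14$ and $\eta\ge200$, then some five-state, two-action instance of (D) has
$$\mathrm{Reg}(K)\ge c\min\big\{\rho K,\ \sqrt{\rho K},\ e^{\eta/32}\big\}.$$

**Theorem 5.3 (Fast rates).** The following hold in (R) and in (D).

(a) Phased pessimism has $\mathrm{Reg}(K)=O\big(\iota^2\eta d^2H^7e^{2\eta H^2}+H^2\big)$.

(b) Run the local critic's policy $\bar\pi^k$ in each of $K$ episodes, and output $\underline\pi^k$ for a uniformly random $k\in[K]$. The expected suboptimality of the output is $O\big((\iota^2\eta dd'H^6+H^2)/K\big)$.

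Always playing $\pi^{\rm ref}$ has regret at most $HK$. Together with the three theorems, this gives the main result.

**Corollary 5.4 (Minimax regret).** Fix $H\ge3$ and $\sigma\in(0,H-2]$. For $d\ge5$, $K\ge32$ and $\eta\ge200/\sigma$, the minimax regret in (R) lies between
$$\tilde\Omega\big(\min\{K,\ d\sqrt K,\ d^2e^{\eta\sigma/32}\}\big)\qquad\text{and}\qquad\tilde O\big(\min\{K,\ d\sqrt K,\ d^2e^{3\eta H^2}\}\big).$$
In (D), fix $d\ge5$ and $H\ge3$. The minimax regret is $\tilde\Theta(\sqrt{\rho K})$ whenever $\rho\le\frac14$ and $\max\{200,16\log K\}\le\eta\le\sqrt{\rho K}$.

**Remark 5.5.** Gu et al. (2025) state an average suboptimality of $\tilde O(d^2H^2/(\alpha\sqrt K))$, where $\alpha\le1/d$ bounds the feature covariance of every policy from below. In (R), Theorem 5.1 gives $\tilde O(dH^{5/2}/\sqrt K)$. It needs no such $\alpha$ and no bound on the volume of $\mathcal A$, at the cost of a factor $\sqrt H$.

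**Remark 5.6.** Taking $\eta$ of order $\log K$ in Theorem 5.2 rules out regret $\mathrm{poly}(d,H,\eta,\log K)$ in both models. So the guarantee of Zhao et al. (2025) has no robust analogue, even for an arbitrarily small fixed $\rho$. At the same temperature, Theorem 5.3(b) returns a policy with error $\tilde O(1/K)$. The hard reference policy gives one action a probability that is polynomially small in $K$, as a diffuse reference does to a small region of a large action space.

## 6 CONCLUSION

Policy regularization makes unsuccessful exploration worse than failure, and a TV adversary exploits this. We determined the resulting minimax regret without coverage assumptions, and showed that a random floor on certified values attains the $d\sqrt K$ rate. Our bounds do not match in the power of $H$, in the constant of the exponent, or in the power of $d$ in setting (D). We also do not know an efficient implementation of the global critic; in (R), the local critic loses a factor $\sqrt d$.

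---

## A Dynamic Programming Principles

### A.1 Proof of Proposition 3.3

The operator $\mathbb B_h$ is monotone and commutes with adding constants. For any functions $U,V$ and any $\alpha$, we have $[U]_\alpha-[V]_\alpha\le(U-V)_+$. This gives the second claim of (a), and in particular $\mathbb T_h$ is monotone. The first claim follows from $0\le[U]_\alpha\le U$, taking $\alpha=0$ for the lower bound in the DRMDP.

For (b), recall that $\mu f\ge\mu^0f-(\sup f-\inf f)D(\mu\|\mu^0)$. In the DRMDP, $[V]_\alpha\in[-\tau,\alpha]$ for $\alpha\ge0$. Every feasible $\mu$ therefore satisfies
$$\mu V\ge\mu^0[V]_\alpha-\rho(\alpha+\tau)\ge\mu^0[U]_\alpha-\rho\alpha-\mu^0(U-V)_+-\rho\tau.$$
In the RRMDP, $[V]_{\sigma-\tau}\in[-\tau,\sigma-\tau]$. Every $\mu$ therefore satisfies
$$\mu V+\sigma D(\mu\|\mu^0)\ge\mu^0[V]_{\sigma-\tau}\ge\mu^0[U]_\sigma-\mu^0(U-V)_+-\tau.$$
Optimize over $\mu$ and $\alpha$ in each factor, and average with the weights $\phi_i$.

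For (c), use backward induction. Suppose that $V^*_{h+1}\in[0,H-h]$ vanishes at $s^\dagger$ and is attained by $\pi^*$. Then $\mathbb B_hV^*_{h+1}=\mathbb T_hV^*_{h+1}$, and monotonicity gives the formula for $Q_h^*$. By (a), $Q_h^*\in[0,H-h+1]$ and $Q_h^*(s^\dagger,\cdot)=0$. Substitute $\log(d\pi_h^*/d\pi_h^{\rm ref})=\eta(Q_h^*-\mathrm{soft}(Q_h^*))$ into the definition of $V_h^\pi$. This yields (1) with $\mathrm{soft}(Q_h^*)$ in place of $V_h^*$. The right side is nonnegative and vanishes at $\pi^*$, so $V_h^*=\mathrm{soft}(Q_h^*)$. ∎

### A.2 Facts about Softmax Policies

The following hold at each state, by the definition of $\pi_Q$ and its variational characterization:
$$\mathrm{soft}(Q)-\mathrm{soft}(Q')\le\mathbb E_{\pi_Q}[Q-Q'],\tag{6}$$
$$D_{KL}[\pi_Q\|\pi_{Q+\delta}]=\log\mathbb E_{\pi_Q}e^{\eta\delta}-\eta\,\mathbb E_{\pi_Q}\delta\le\mathbb E_{\pi_Q}\big[e^{\eta\delta}-1-\eta\delta\big].\tag{7}$$
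If $Q\in[0,H]$, then $d\pi_Q/d\pi^{\rm ref}\in[e^{-\eta H},e^{\eta H}]$. Every policy of Section 4 therefore pays at most $H$ per step in regularization, and satisfies
$$V_h^\pi\ge-H^2,\qquad V_1^*-V_1^\pi\le2H^2.\tag{8}$$

## B Proof of Main Results

### B.1 Proof of Theorem 5.1

Given the first $k-1$ episodes, let $\bar{\mathbb E}$ be the expectation over a fresh nominal trajectory of $\bar\pi$. Along this trajectory, put
$$Y_h=\sum_{t\ge h}b_t(s_t,a_t),\qquad Y=Y_1,\qquad M=\max_hG_h(s_h).$$
Let $L=dd'H^4$ and $\psi(x)=x^2/(w+x)$ for $x\ge0$. The function $\psi$ is convex and increasing. For $c\ge1$, it satisfies $\psi(cx)\le c^2\psi(x)$ and $\psi(x/c)\le\psi(x)/c$. Also, $x\le2\psi(x)$ when $x\ge w$.

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_k\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2d\log(1+K)$. Hence, on every run,
$$\sum_{k,h}b_h^k(s_h^k,a_h^k)^2=O(\iota^2L/H).\tag{9}$$
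We use four technical lemmas.

**Lemma B.1 (Confidence).** There is an event $\mathcal E_k$, determined by the first $k-1$ episodes and of probability at least $1-1/K$, on which for all $(h,s,a)$,
$$|\phi^\top\hat\nu_h(U)-\mathbb T_hU|\le\Gamma_h,\qquad|\phi^\top\hat z_h(G_{h+1})-\mathbb P_hG_{h+1}|\le\Gamma_h.\tag{10}$$
Here $U$ may be $V^*_{h+1}$ or $\bar V_{h+1}$. With the local critic, it may also be $\underline V_{h+1}$.

**Lemma B.2 (Optimism).** On $\mathcal E_k$, we have $\bar V_1(s_1)\ge V_1^*(s_1)$ and $\bar Q_h\le r_h+\mathbb T_h\bar V_{h+1}+2b_h$. The local critic also satisfies $0\le\bar Q_h-Q_h^*\le2\bar{\mathbb E}[Y_h\mid s_h,a_h]$.

**Lemma B.3 (Floor).** On $\mathcal E_k$, at every state,
$$V_h^{\pi^k}\ge(\bar V_h-G_h)_+-(H-h+1)\tau_k,\qquad G_h\le34\,\bar{\mathbb E}[Y_h\mid s_h].$$

**Lemma B.4 (Exploration).** Let $w\ge1/K$. On $\mathcal E_k$, we have $\bar{\mathbb E}\psi(M)\le O(\iota)\,\bar{\mathbb E}\psi(Y)$. Moreover,
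$$\sum_k\mathbb E\big[\mathbf 1_{\mathcal E_k}\bar{\mathbb E}\psi(Y)\big]=O(\iota^3L/w).$$

*Proof of the theorem.* Both choices of $w$ are at least $1/K$. By (8), the episodes in which $\mathcal E_k$ fails contribute at most $2H^2$ to the regret. We also have
$$\mathbb E\min\{\tau_k,2H\}=\int_0^{2H}\min\{1,w/x\}\,dx=O(w\iota).\tag{11}$$

(a) On $\mathcal E_k$, Lemmas B.2 and B.3 and (8) give
$$V_1^*(s_1)-V_1^{\pi^k}(s_1)\le G_1(s_1)+H\min\{\tau_k,2H\},\qquad G_1(s_1)\le34\big(w+2\bar{\mathbb E}\psi(Y)\big).$$
Sum over $k$ using Lemma B.4 and (11). This gives $\mathrm{Reg}(K)=O(\iota HwK+\iota^3L/w+H^2)$. Now substitute $w=\sqrt{L/(HK)}$.

(b) Work on $\mathcal E_k$. Write $\ell_h=V_h^*-V_h^{\pi^k}\ge0$, $\delta_h=\bar Q_h-Q_h^*\ge0$ and $\tau'=\min\{\tau_k,H\}$. Lemma B.3 and (8) give $V_h^{\pi^k}\ge-H\tau'$ everywhere.

Consider a state where $\pi^k$ follows $\bar\pi$. Apply (1), then (7) with $e^{-x}-1+x\le\min\{x,x^2\}$ for $x\ge0$, and then Proposition 3.3(b). This gives
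$$\ell_h\le\mathbb E_{\bar\pi_h}\big[\min\{\delta_h,\eta\delta_h^2\}+\mathbb P_h\ell_{h+1}\big]+\rho H\tau'.$$
Here $\min\{\delta,\eta\delta^2\}\le(1+\eta w)\psi(\delta)$.

At any other state, $G_h>\bar V_h+\tau_k\ge w$. Since $V_h^*\le\bar V_h$, we get
$$\ell_h\le\bar V_h+H\tau_k\le HG_h\le2H\psi(G_h).$$

Unroll the first bound until the first state of the second kind. Up to that time the trajectory follows $\bar\pi$, and all terms are nonnegative. Hence
$$\ell_1(s_1)\le(1+\eta w)\sum_h\bar{\mathbb E}\psi(\delta_h)+2H\,\bar{\mathbb E}\psi(M)+\rho H^2\tau'.$$
Lemma B.2 and Jensen's inequality give $\bar{\mathbb E}\psi(\delta_h)\le4\bar{\mathbb E}\psi(Y)$. By Lemma B.4 and (11),
$$\mathrm{Reg}(K)=O\big(\iota^4HL(1/w+\eta)+\iota\rho H^2wK+H^2\big).$$
Substituting $w=\sqrt{L/(\rho HK)}$ and $L=d^2H^4$ finishes the proof. ∎

### B.2 Proof of Theorem 5.2

**The instances.** Let $1\le m\le(d-3)/2$. The states are $s_1$, $s^+$, $s^\dagger$ and the *contexts* $x\in\{\pm1\}^m$. The actions are $0$ and $1$. Using $2m+3$ distinct basis vectors, set
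$$\phi(s_1,\cdot)=e_0,\qquad\phi(s^+,\cdot)=e_+,\qquad\phi(s^\dagger,\cdot)=\phi(x,0)=e_\dagger,\qquad\phi(x,1)=\frac1m\sum_{j=1}^me_{j,x_j}.$$
These features are one-hot when $m=1$. Only $s^+$ gives reward.

- In the RRMDP, it pays $\sigma/(H-2)$ at each step $h\ge3$. Put $v=\sigma$ and $\gamma=\frac12$.
- In the DRMDP, it pays $1$ at step $3$ only. Put $v=1$ and $\gamma=\rho$.

Let $\lambda=\eta v\ge200$ and $y_0=e^{1-\lambda/32}$, so that $4y_0\le1/32$. Fix $t\in[4y_0,1/32]$, to be chosen later, and let $p=\gamma t$. The reference plays action $1$ with probability $q=e^{-7\lambda/16}$ everywhere.

The only unknown is $\omega$, drawn uniformly from $\{\pm1\}^m$. The transitions are as follows.

- At step 1, factor $0$ leads to a uniform context with probability $p$, and to $s^+$ otherwise.
- At step 2, factor $(j,\pm1)$ leads to $s^+$ with probability $\frac12\pm\frac{\omega_j}4$, increased by $\rho$ in the DRMDP. Otherwise it leads to $s^\dagger$.
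- Factor $+$ always leads to $s^+$. All remaining transitions lead to $s^\dagger$.

In both models, $Q_2^*(x,0)=0$ and $Q_2^*(x,1)=vf(x)$, where $f(x)=\frac12+\frac{\langle x,\omega\rangle}{4m}$.

**The loss in one episode.** Fix a policy $\pi$. Let $N=-\min_sV_2^\pi(s)$, which is nonnegative because $V_2^\pi(s^\dagger)\le0$. We claim that
$$V_1^*(s_1)-V_1^\pi(s_1)\ge\gamma N+p\,\mathbb E_x\big[V_2^*(x)-V_2^\pi(x)\big].\tag{12}$$

In the RRMDP, $V_1^*(s_1)=(1-p)\sigma+p\,\mathbb E_xV_2^*(x)$. Against $\pi$, the adversary can move all the mass of $s^+$ to a minimizer of $V_2^\pi$. Thus $V_1^\pi(s_1)\le(1-p)(\sigma-N)+p\,\mathbb E_xV_2^\pi(x)$, and (12) follows.

In the DRMDP, $V_2^*(s^+)=1-\rho\ge\frac34$ is the largest value at step 2. Hence $V_1^*(s_1)=(1-p-\rho)V_2^*(s^+)+p\,\mathbb E_xV_2^*(x)$. Moving mass $\rho$ from $s^+$ to a minimizer of $V_2^\pi$ gives (12).

Write $y(x)=\pi_2(1|x)$ and $\bar y=\mathbb E_xy(x)$. Playing action $1$ surely shows that $V_2^*(x)\ge v(f(x)-\frac7{16})$. Also, $V_2^\pi(x)\le v\,y(x)$. Since $\mathbb E_xf=\frac12$,
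$$\mathbb E_x\big[V_2^*(x)-V_2^\pi(x)\big]\ge v\big(\tfrac1{16}-\bar y\big)_+.\tag{13}$$

Call $x$ *bad* if $\langle x,\omega\rangle\le-m/2$, in which case $f(x)\le\frac38$. We have $\mathrm{kl}(y,q)\ge y\log(y/q)-y$. So a bad $x$ with $y=y(x)\ge y_0$ satisfies
$$V_2^\pi(x)\le v\,y\Big(\frac38-\frac7{16}+\frac{\log(e/y)}\lambda\Big)\le-\frac{v\,y}{32}.\tag{14}$$

Call $\pi$ *lucky* if $\bar y\ge t$ and no bad $x$ has $y(x)\ge\bar y/2$. If $\pi$ is not lucky, then
$$V_1^*(s_1)-V_1^\pi(s_1)\ge\frac{v\gamma}{256}(t+\bar y).\tag{15}$$
Indeed, if $\bar y<t$, then (12) and (13) give a loss of at least $v\gamma t/32$. Otherwise some bad $x$ has $y(x)\ge\bar y/2\ge y_0$, and (12) and (14) give a loss of at least $v\gamma\bar y/64$.

Call an episode *informative* if action $1$ is played at a context. Given the past and $\pi^k$, this has probability $p\bar y_k$. Only the step-2 outcome of such an episode depends on $\omega$. For an integer $n\ge1$, let $I_k$ indicate that fewer than $n$ informative episodes precede episode $k$.

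**Small dimension.** Take $m=n=1$. The pair $(I_k,I_ky_k)$ is independent of $\omega$. The only bad context is $-\omega$, so each policy is lucky for at most one value of $\omega$.

Let $a$ be the probability that some episode is informative. Then $\mathbb E\sum_kI_kp\bar y_k=a$ and $\mathbb E\sum_kI_k\ge(1-a)K$. By (15), the regret averaged over $\omega$ is at least
$$\frac{v\gamma}{512}\Big((1-a)tK+\frac a{\gamma t}\Big)\ge\frac v{512}\min\Big\{\gamma tK,\frac1t\Big\}.$$
Take $t=\min\{\frac1{32},\max\{4y_0,(\gamma K)^{-1/2}\}\}$. The bound becomes
$$\Omega\big(v\min\{\gamma K,\sqrt{\gamma K},e^{\lambda/32}\}\big).$$
This proves (b). It also proves (a) when $\lfloor(d-3)/2\rfloor<256\log(2K)$, since then $d/\log K=O(1)$.

**Large dimension.** Consider the RRMDP with $m=\lfloor(d-3)/2\rfloor\ge256\log(2K)$. Take
$$n=\Big\lfloor\frac{m^2}{256\log(2K)}\Big\rfloor,\qquad t=\min\Big\{\frac1{32},\max\big\{4y_0,\sqrt{n/K}\big\}\Big\}\ge\frac1K.$$
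Let $\mathcal L$ be the event that $\pi^k$ is lucky for some $k\le K$ with $I_k=1$. We first show that $\mathcal L$ has probability at most $\frac14$.

Let $\mathsf P$ be the joint law of $\omega$, the algorithm's random seed, and the history stopped after the $n$-th informative episode or after episode $K$. Let $\mathsf P_0$ be the same law when informative outcomes are fair coins. Under $\mathsf P_0$, the policies are independent of $\omega$.

For a nonempty $A\subseteq\{\pm1\}^m$ and a uniform $X$, let $Z$ be the Hamming distance from $X$ to $A$. McDiarmid's inequality, applied to both tails of $Z$, gives
$$\Pr(X\in A)\Pr(Z\ge r)\le\exp\Big(-\tfrac2m\big[(\mathbb EZ)^2+(r-\mathbb EZ)_+^2\big]\Big)\le e^{-r^2/m}.$$
If $\bar y\ge t$, the set $A=\{x:y(x)\ge\bar y/2\}$ has measure at least $\bar y/2\ge1/(2K)$. Luck then requires $-\omega$ to be at distance more than $m/4$ from $A$. A union bound over episodes gives
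$$\mathsf P_0(\mathcal L)\le2K^2e^{-m/16}\le e^{-m/32}.$$

Draw the potential contexts $x_1,\dots,x_K$ in advance, independently of $\omega$. Each $\langle x_k,\omega\rangle$ is a Rademacher sum, so $\mathbb E\,e^{\langle x_k,\omega\rangle^2/(4m)}\le\sqrt2$. Hence $\mathbb E\max_k\langle x_k,\omega\rangle^2\le4m\log(2K)$. Moreover, $\mathrm{kl}(f(x),\frac12)\le\langle x,\omega\rangle^2/(4m^2)$. There are at most $n$ informative outcomes, so the chain rule gives
$$D_{KL}[\mathsf P\|\mathsf P_0]\le\frac{n\log(2K)}m\le\frac m{256}.$$
By data processing, $\mathsf P(\mathcal L)\le(m/256+\log2)/(m/32)\le\frac14$.

Next, let $J_k$ indicate that $\sum_{j\le k}I_jp\bar y_j\le n/4$. It is determined before episode $k$ is run. So the expected number of informative episodes with $I_kJ_k=1$ is at most $n/4$. By Markov's inequality, the probability that $n$ informative episodes occur while $\sum_kI_kp\bar y_k\le n/4$ is at most $\frac14$.

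With probability at least $\frac12$, therefore, $\mathcal L$ fails and either all $I_k=1$ or $\sum_kI_k\bar y_k>n/(4p)$. By (15), the regret averaged over $\omega$ is at least
$$\frac{v\gamma}{512}\min\Big\{tK,\frac n{4\gamma t}\Big\}=\Omega\big(\sigma\min\{K,\sqrt{nK},ne^{\lambda/32}\}\big).$$
Since $n=\Omega(d^2/\log K)$, this proves (a). ∎

### B.3 Proof of Theorem 5.3

The next lemma bounds the loss of the pessimistic policy by the squared uncertainty of the *optimistic* one.

**Lemma B.5 (Pessimism).** Define $\bar Q$ by (2) and $\underline Q$ by (5). Suppose that the first inequality of (10) holds for $\bar V_{h+1}$ and $\underline V_{h+1}$, for all $h$. Then
$$V_1^*(s_1)-V_1^{\underline\pi}(s_1)\le87\eta H^2\,\bar{\mathbb E}Y^2.$$

*Proof of (b).* The data follow $\bar\pi^k$. So Cauchy–Schwarz and (9) give $\sum_k\mathbb E\,\bar{\mathbb E}Y^2=O(\iota^2L)$. Lemma B.1 holds for any rule of data collection. Apply it together with Lemma B.5 and (8), and divide by $K$.

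*Proof of (a).* Condition on the earlier phases. Consider a completed phase with policy $\pi$ and batch size $n$. For the analysis, compute (2) from the same batches as (5).

The functions $\bar V_{h+1}$ and $\underline V_{h+1}$ are independent of batch $h$. Apply (16) below, conditionally on the other batches, to their truncations $[\,\cdot\,]_\alpha$, $\alpha\in[0,H]$. This class has $\log\mathcal N=O(\iota)$. As in the last paragraph of Appendix C.1, the hypothesis of Lemma B.5 then holds with $d'=d$, with probability at least $1-1/K$.

Let $\phi$ be the step-$h$ feature of a fresh trajectory of $\pi$. Since $\|\phi\|_{\Lambda_h^{-1}}\le1$, the Sherman–Morrison formula and exchangeability give
$$\mathbb E\|\phi\|^2_{\Lambda_h^{-1}}\le2\,\mathbb E\|\phi\|^2_{(\Lambda_h+\phi\phi^\top)^{-1}}\le\frac{2d}{n+1}.$$
The trajectory density of $\bar\pi$ with respect to $\pi$ is at most $e^{2\eta H^2}$. Hence $\mathbb E\,\bar{\mathbb E}Y^2\le2e^{2\eta H^2}H^2\beta^2d/n$.

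The next phase has at most $2Hn$ episodes. Outside the failure event, it therefore costs $O(\iota\eta d^2H^7e^{2\eta H^2})$ in expectation. There are $O(\iota)$ phases. The first phase and the failure events together cost $O(H^2)$. ∎

### B.4 Proof of Proposition 3.4

The states are $s_1,s^+,s^\circ,s^\dagger$, and the features are
$$\phi(s_1,\cdot)=e_0,\qquad\phi(s^+,\cdot)=e_+,\qquad\phi(s^\circ,1)=e_\circ,\qquad\phi(s^\circ,0)=\phi(s^\dagger,\cdot)=e_\dagger.$$
The first transition leads from $s_1$ to $s^+$ or $s^\dagger$ with equal probability. All other transitions lead to $s^\dagger$. The only reward is $1$, at $s^+$ in step 2. The features are one-hot, so the collected bonuses sum to at most $2\beta H\sqrt{dK}=o(K)$.

DR-RPO sets its estimate to zero at $s^\dagger$, so its step-2 regression coefficient for $e_\dagger$ is zero. The coefficient for $e_\circ$ is also zero, since $s^\circ$ is never visited. If $s^\dagger$ has been seen $n$ times at step 2, its estimates are
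$$\tilde Q_2(s^\circ,1)=\min\{\beta,2\}=2,\qquad\tilde Q_2(s^\circ,0)=\min\{\beta/\sqrt{1+n},\,2\}.$$

With probability tending to one, every estimate used after episode $K/2$ has $n\ge\beta^2$. In those episodes, $\pi_2^k(1|s^\circ)\ge(1+e^{-\eta})^{-1}$. Since $Q_2^{\pi^k}(s^\circ,\cdot)\le0$,
$$V_2^{\pi^k}(s^\circ)\le-N,\qquad N:=\tfrac1\eta\,\mathrm{kl}\big((1+e^{-\eta})^{-1},\tfrac12\big)>0.$$

In the DRMDP, $V_1^*(s_1)=\frac12-\rho$, and moving mass $\rho$ from $s^+$ to $s^\circ$ shows a loss of at least $\rho N$. In the RRMDP, $V_1^*(s_1)=\sigma/2$, and moving all the mass of $s^+$ to $s^\circ$ shows a loss of at least $N/2$. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma B.1

Let $\mathcal F$ be a fixed class of functions bounded by $B$, with sup-norm covering number $\mathcal N$ at scale $1/K$. Lemma D.4 of Jin et al. (2020) gives the following. With probability at least $1-\delta$, for all $k\le K$ and $f\in\mathcal F$,
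$$\Big\|\sum_{j<k}\phi_h^j\big(f(s_{h+1}^j)-\mathbb P_hf(s_h^j,a_h^j)\big)\Big\|^2_{\Lambda_h^{-1}}\le4B^2\Big(\frac d2\log(1+K)+\log\frac{\mathcal N}\delta\Big)+8.$$
The ridge bias is at most $\|z_h(f)\|_2\le B\sqrt d$. Take $B=34H$ and $\delta=1/(HK)$. With probability at least $1-1/K$, for all $h$, $k$ and $f$,
$$\|\hat z_h(f)-z_h(f)\|_{\Lambda_h}=O\big(H\sqrt{d\iota+\log\mathcal N}\big).\tag{16}$$

At step $H$, all regression targets are zero. For $h<H$, consider the functions
$$Q=\mathrm{clip}_{H-h}\big(r_{h+1}+\phi^\top u_1\pm\|A\phi\|_2\big).$$
Let $\mathcal F$ consist of the truncations $[\mathrm{soft}(Q)]_\alpha$, $\alpha\in[0,H]$, together with the functions
$$s\mapsto\mathbb E_{a\sim\pi_Q(\cdot|s)}\big[\mathrm{clip}_H(\phi^\top u_2)+33\min\{H,|\phi^\top u_3|\}\big].$$
All entries of $u_1,u_2,u_3,A$ are restricted to absolute value at most $34HK+\beta\sqrt d$. This includes the algorithm's parameters, because $\|\hat z_h(f)\|_2\le K\|f\|_\infty$. The matrix $A$ is zero for the global critic, diagonal for the local critic in (D), and arbitrary for the local critic in (R). In each case there are $O(d')$ real parameters.

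The map $\mathrm{soft}$ is 1-Lipschitz in sup norm. The derivative of $\mathbb E_{\pi_Q}g$ in a direction $Q'$ is $\eta\,\mathrm{Cov}_{\pi_Q}(g,Q')$. So the parametrization is Lipschitz with a constant polynomial in $d$, $H$ and $1+\eta$. It follows that $\log\mathcal N=O(d'(\iota+\log C_\beta))$. For large $C_\beta$, the right side of (16) is at most $\beta$. Let $\mathcal E_k$ be the event that $\|\hat z_h(f)-z_h(f)\|_{\Lambda_h}\le\beta$ in episode $k$, for all $h$ and $f\in\mathcal F$.

The map $f\mapsto\hat z_h(f)-z_h(f)$ is linear. By Fubini's theorem and Jensen's inequality, the bound extends to mixtures of members of $\mathcal F$. By (4), $G_{h+1}$ is such a mixture, over $u_3=\xi_{h+1}$. Cauchy–Schwarz then gives the second inequality of (10).

All truncations of the listed functions $U$ belong to $\mathcal F$. In (R), Cauchy–Schwarz gives the first inequality of (10) directly. In (D), $\phi=e_i$ for some $i$, and
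$$|\hat\nu_{h,i}(U)-\nu_{h,i}(U)|\le\sup_\alpha\big|e_i^\top(\hat z_h-z_h)([U]_\alpha)\big|\le\beta\|e_i\|_{\Lambda_h^{-1}}=\Gamma_h.\qquad∎$$

### C.2 Proof of Lemma B.2

For the global critic, (10) shows that $\bar\nu_h=\nu_h(V^*_{h+1})$ is feasible. Hence $\bar V_1(s_1)\ge V_1^*(s_1)$.

For either critic, (10) together with (2) or (3) bounds $\bar Q_h-r_h-\mathbb T_h\bar V_{h+1}$ by $2\Gamma_h$. This difference is also at most $H$, so it is at most $2b_h$.

For the local critic, (10) also gives $\bar Q_h\ge r_h+\mathbb T_h\bar V_{h+1}$, since the right side lies in $[0,H-h+1]$. Backward induction yields $\bar Q_h\ge Q_h^*$. Proposition 3.3(a) then gives
$$\bar Q_h-Q_h^*\le2b_h+\mathbb P_h(\bar V_{h+1}-V^*_{h+1}).$$
Apply (6) and unroll. ∎

### C.3 Proof of Lemma B.3

The variable $X=\phi^\top\xi_h$ has $\mathbb EX^2=\Gamma_h^2$ and $\mathbb EX^4\le3\Gamma_h^4$. The Paley–Zygmund inequality gives $\Pr(|X|\ge\Gamma_h/2)\ge\frac3{16}$. Hence
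$$\tfrac3{32}b_h\le\mathbb E\min\{H,|X|\}\le b_h.$$
By (10), the first term of $g_h$ is within $b_h$ of $\min\{H,\mathbb P_hG_{h+1}\}$. Therefore
$$\min\{H,\mathbb P_hG_{h+1}\}+2b_h\le g_h\le\mathbb P_hG_{h+1}+34b_h.\tag{17}$$
Unrolling the upper bound proves the second claim.

For the first claim, put $F_h=(\bar V_h-G_h)_+$ and use backward induction. The claim is trivial at step $H+1$. The induction hypothesis and Proposition 3.3(b), with $U=V=F_{h+1}$ and $\tau=0$, give
$$Q_h^{\pi^k}\ge r_h+\mathbb T_hF_{h+1}-(H-h)\tau_k.$$

We bound $r_h+\mathbb T_hF_{h+1}$ in two ways. It is nonnegative, hence at least $\bar Q_h-H$. Since $\bar V_{h+1}-F_{h+1}\le G_{h+1}$, Proposition 3.3(a) and Lemma B.2 show that it is also at least $\bar Q_h-2b_h-\mathbb P_hG_{h+1}$. By (17),
$$Q_h^{\pi^k}\ge(\bar Q_h-g_h)_+-(H-h)\tau_k.$$

At a state where $\pi^k$ follows $\bar\pi$, this gives $V_h^{\pi^k}\ge\bar V_h-G_h-(H-h)\tau_k$. The floor test there implies $\bar V_h-G_h\ge F_h-\tau_k$, as required. At any other state, $F_h=0$ and the policy pays no KL cost, so $V_h^{\pi^k}\ge-(H-h)\tau_k$. ∎

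### C.4 Proof of Lemma B.4

Condition on the first $k-1$ episodes and assume $\mathcal E_k$.

*Step 1: the certificate is controlled by the uncertainty.* Let $M'=\max_h\bar{\mathbb E}[Y\mid s_1,a_1,\dots,s_h]$. By Lemma B.3, $M\le34M'$. For $x>0$, we have $Y\le x+Y\mathbf 1\{Y>x\}$. Doob's maximal inequality therefore gives
$$\Pr(M'>2x)\le\frac1x\,\bar{\mathbb E}\big[Y\mathbf 1\{Y>x\}\big].$$
Since $\psi'(x)\le2x/(w+x)$,
$$\bar{\mathbb E}\psi(M'/2)=\int_0^\infty\psi'(x)\Pr(M'>2x)\,dx\le2\,\bar{\mathbb E}\big[Y\log(1+Y/w)\big].$$
Now use $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ and $Y\le H^2$. This yields
$$\bar{\mathbb E}\psi(M)\le C_w\,\bar{\mathbb E}\psi(Y),\qquad C_w=2\cdot68^2\big(1+\log(1+H^2/w)\big)=O(\iota).$$

*Step 2: a self-bounding inequality.* If $Y\ge M/(2C_w)$, then $\psi(Y)\le2C_wY^2/(w+M)$. Otherwise, $\psi(Y)\le\psi(M)/(2C_w)$. Add the two bounds and take expectations. By Step 1, the second contributes at most $\frac12\bar{\mathbb E}\psi(Y)$. Rearranging gives
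$$\bar{\mathbb E}\psi(Y)\le4C_w\,\bar{\mathbb E}\frac{Y^2}{w+M}.\tag{18}$$

*Step 3: the random floor collects the right side of (18).* The policy $\bar\pi$ and the functions $G_h$ do not depend on $\tau_k$. Draw a trajectory of $\bar\pi$ independently of $\tau_k$, and let the actual episode copy it until the floor test first fails. Since $\bar V_h\ge0$, the two trajectories agree entirely when $\tau_k\ge M$. Given the drawn trajectory, this event has probability at least $w/(w+M)$. Hence
$$\mathbb E\Big[\sum_hb_h(s_h^k,a_h^k)^2\ \Big|\ \text{past}\Big]\ge\bar{\mathbb E}\Big[\frac w{w+M}\sum_hb_h(s_h,a_h)^2\Big]\ge\frac wH\,\bar{\mathbb E}\frac{Y^2}{w+M}.$$
Combine this with (18), sum over $k$, and apply (9). ∎

### C.5 Proof of Lemma B.5

As in Lemma B.2, the hypothesis gives $\bar Q_h\ge Q_h^*$ and
$$0\le\bar Q_h-r_h-\mathbb T_h\bar V_{h+1}\le2b_h,\qquad0\le r_h+\mathbb T_h\underline V_{h+1}-\underline Q_h\le2b_h.$$
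Backward induction with Proposition 3.3(b) gives $Q_h^{\underline\pi}\ge\underline Q_h$ and $V_h^{\underline\pi}\ge\underline V_h\ge0$.

Let $\Delta_h=\bar Q_h-\underline Q_h$, $W_h=\bar V_h-\underline V_h$ and $\ell_h=V_h^*-V_h^{\underline\pi}$. By (6) and Proposition 3.3(a),
$$0\le\ell_h\le W_h\le\mathbb E_{\bar\pi_h}\Delta_h,\qquad0\le\Delta_h\le4b_h+\mathbb P_hW_{h+1}.$$
Unrolling and applying Jensen's inequality gives $\bar{\mathbb E}\Delta_h^2\le16\,\bar{\mathbb E}Y^2$.

At a state with $\eta W_h>1/H$, we have $\ell_h\le\eta HW_h^2\le\eta H\,\mathbb E_{\bar\pi_h}\Delta_h^2$.

At any other state, $d\underline\pi_h/d\bar\pi_h=e^{\eta(W_h-\Delta_h)}\le e^{1/H}e^{-\eta\Delta_h}$. Put $\delta=Q_h^*-\underline Q_h\in[0,\Delta_h]$. By (7),
$$\tfrac1\eta D_{KL}[\underline\pi_h\|\pi_h^*]\le\tfrac\eta2\,\mathbb E_{\underline\pi_h}\big[e^{\eta\delta}\delta^2\big]\le\tfrac{e\eta}2\,\mathbb E_{\bar\pi_h}\Delta_h^2.$$
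Since $V^{\underline\pi}_{h+1}\ge0$, Proposition 3.3(b) gives $Q_h^*-Q_h^{\underline\pi}\le\mathbb P_h\ell_{h+1}$.

Using (1) in the second case, we obtain at every state
$$\ell_h\le2\eta H\,\mathbb E_{\bar\pi_h}\Delta_h^2+e^{1/H}\,\mathbb E_{\bar\pi_h}\mathbb P_h\ell_{h+1}.$$
Unrolling gives $\ell_1(s_1)\le32e\,\eta H^2\,\bar{\mathbb E}Y^2\le87\eta H^2\,\bar{\mathbb E}Y^2$. ∎
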